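\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{url}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\eom}{\mathrm{eom}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{The Complexity of Flattening Multiparameter Hierarchical Clustering Functors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Complexity of Flattening}
\institute{}
\maketitle

\begin{abstract}
We determine how well a multiparameter hierarchical clustering can be flattened in polynomial time. The task, posed by Shiebler, is to select disjoint clusters of largest total lifetime under a prior on the hyperparameters. For $n$ points, $d$ hyperparameters and a product prior, we show that a fixed family of one-parameter slices gives an $O(\log^{d-1}n)$-approximation, and that the factor $(\log n)^{d-1-\epsilon}$ is NP-hard. For arbitrary priors on a partial order of width $w$, we solve the problem exactly when $w\le 2$ and within $w/2$ otherwise. Any improvement would beat the factor $2$ for vertex cover. When points may be discarded as noise, the factor $n^{1/2-\epsilon}$ is NP-hard, already for robust single linkage with a uniform prior. Finally, we show that scoring clusters by their mass restores a polylogarithmic guarantee.
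\end{abstract}

\section{Introduction}

A clustering algorithm usually has several settings, such as a distance scale and a density threshold, and different parts of a dataset may call for different values. A \textbf{multiparameter hierarchical clustering} \cite{carlsson} records the output at all of these values. To obtain one grouping of the data we must then \textbf{flatten} it, by choosing disjoint clusters from among all those that appear.

With one parameter the clusters form a tree. HDBSCAN \cite{hdbscan,mcinnes} and ToMATo \cite{tomato} extract its persistent branches, and any additive score can be optimized in one traversal \cite{fosc,foscx}. With several parameters, clusters can overlap without being nested. Rolle and Scoccola \cite{rolle} avoid this by restricting to a curve, or slice, in the parameter space, and Andrianirina and Carri\`ere \cite{tomatomp} extend ToMATo through approximate decompositions of persistence modules. Shiebler \cite{shiebler} instead optimizes over all clusters. He scores a cluster by the probability that it appears at a random hyperparameter, writes the selection as a binary integer program, and leaves its efficient solution open.

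This raises two questions. How much is lost by slicing, and can an efficient algorithm lose less? To our knowledge, the only guarantee available for Shiebler's problem was the factor $O(\sqrt n)$ for general weighted set packing \cite{halldorsson}, and no lower bound was known. We answer both questions, and find that slicing is close to the best possible use of polynomial time. We prove the following:
\begin{itemize}
\item For partitions indexed by $d$ independent hyperparameters, the best of $O(\log^{d-1}n)$ fixed slices is within a factor $O(\log^{d-1}n)$ of the optimum (Theorem~\ref{thm:rays}). This is the exact order of the worst-case loss from slicing (Proposition~\ref{prop:slices}).
\item Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm improves the exponent $d-1$ (Theorem~\ref{thm:hard}). Each additional hyperparameter costs one logarithm.
\item For any prior on a partial order of width $w\ge2$, the best pair of slices gives the factor $w/2$ (Theorem~\ref{thm:width}). For each $w\ge3$, a better factor would beat the factor $2$ for vertex cover. For robust single linkage with noise, the factor $n^{1/2-\epsilon}$ is NP-hard even under a uniform prior (Theorem~\ref{thm:widthhard}).
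\item For a score modeled on the excess of mass in HDBSCAN, a random slice loses only a polylogarithmic factor, even with noise (Theorem~\ref{thm:mass}).
\end{itemize}

\section{Multiparameter Hierarchical Clustering}

Fix a set $X$ of $n\ge2$ points. A \textbf{partial partition} of $X$ is a family of disjoint nonempty subsets, called clusters. Points in no cluster are \textbf{noise}. We write $\cP\le\cP'$ if each cluster of $\cP$ lies inside a cluster of $\cP'$.

\begin{definition}
Given a partial order $O$, an \textbf{$O$-hierarchy} is a functor, that is, a monotone map, $F$ from $O$ to the partial partitions of $X$. It is \textbf{noiseless} if every $F(a)$ covers $X$.
\end{definition}

The noiseless hierarchies are the objects flattened in \cite{shiebler}. For an example with noise, let $X$ be a metric space, and call a point $(k,r)$-core if its closed $r$-ball contains at least $k$ points. \textbf{Robust single linkage} \cite{chaudhuri} sends $(k,r)$ to the components of the graph that joins core points at distance at most $r$. It is increasing in $r$ and decreasing in $k$. It is also known as degree-Rips clustering, and HDBSCAN is built on its slices of constant $k$ \cite{mcinnes,rolle}. Keeping the noise points as singletons, as in \cite{shiebler}, makes it noiseless.

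\begin{definition}
Given a probability measure $\mu$ on $O$, the \textbf{prior}, the \textbf{lifetime} of a cluster $S$ is $\ell(S)=\mu\{a \mid S\in F(a)\}$. A \textbf{flattening} is a family $\cP$ of disjoint members of $\bigcup_aF(a)$. Its value is $\ell(\cP)=\sum_{S\in\cP}\ell(S)$, and $\opt$ is the largest value of a flattening.
\end{definition}

Thus $\opt$ is the optimum of the integer program in \cite{shiebler}. A $\rho$-approximation returns a flattening of value at least $\opt/\rho$.

A \textbf{slice} is a chain in $O$. The clusters that appear on a slice form a laminar family: any two are nested or disjoint. Given any scores, we can therefore find the best disjoint subfamily from the leaves upward, keeping either a cluster or the best solutions inside its children \cite{fosc}.

Suppose that $d$ hyperparameters each range over a finite chain or a compact interval, and that $\mu$ is a product measure. Composing $F$ with the quantile functions of the marginals preserves all lifetimes. So for a \textbf{product prior} we may take $O=(0,1]^d$ with Lebesgue measure. The sets $\{a\mid S\in F(a)\}$ are measurable, being Boolean combinations of up-sets.

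In statements about running time, $F$ is given as a table, either over a finite $O$ with a rational prior or over the cells of a rational grid in $(0,1]^d$. We treat $d$ as a constant and write $\log$ for $\log_2$. We put $\vol(a)=\prod_la_l$, $|h|=\sum_lh_l$ and $\one=(1,\dots,1)$. Powers such as $2^{-h}$ are taken coordinatewise.

\subsection{The Ray Flattening Algorithm}

Let $F$ be a noiseless hierarchy on $(0,1]^d$. The \textbf{ray} through $v\in(0,1]^d$ is the slice $\{tv\mid 0<t\le1\}$. By monotonicity, a cluster of both $F(a)$ and $F(b)$ is a cluster of $F(c)$ whenever $a\le c\le b$. Hence a cluster $S$ of the ray appears for an interval of values of $t$, say with endpoints $t^-\le t^+$, and it is a cluster throughout the open box between $t^-v$ and $t^+v$. It follows that
\[
\ell_v(S):=(t^+-t^-)^d\,\vol(v)\ \le\ \ell(S).
\]
The score $\ell_v$ can be read from the dendrogram of the ray, so the following algorithm never computes a $d$-dimensional lifetime.

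\begin{algorithmic}[1]
\Procedure{RayFlattening}{$F$}
\State Set $K=\lceil\log n\rceil$
\For{each $e\in\{0,\dots,K-1\}^d$ with $\min_le_l=0$}
\State Build the dendrogram of the ray through $v=2^{-e}$
\State Find the disjoint clusters in it with the largest total score $\ell_v$
\EndFor
\State Return the family with the largest total score
\EndProcedure
\end{algorithmic}

There are at most $dK^{d-1}$ rays, and each takes $O(n)$ arithmetic operations once its dendrogram is known. The analysis rests on the fact that where the number of clusters changes slowly, most of the clusters do not change at all.

\begin{lemma}\label{lem:plateau}
Let $b$ lie on the ray through $v$, and let $S$ be a nonempty union of clusters of $F(b)$. Then $S$ contains disjoint clusters of the ray whose total score $\ell_v$ is at least $c_d\vol(b)$, where $c_d=\frac34(5d)^{-d}$.
\end{lemma}
\begin{proof}
Write $b=t_0v$, $\delta=1/(5d)$ and $t_j=(1-\delta)^jt_0$. Since $F$ is noiseless, $S$ is a union of clusters of $F(t_jv)$ for each $j\ge0$. Let $N_j$ be their number. As $1\le N_j\le n$, we can choose $j$ to maximize $N_jt_j^d$. Then
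\[
N_{j+1}\le(1-\delta)^{-d}N_j\le\tfrac54N_j .
\]
A cluster at $t_j$ that is not a cluster at $t_{j+1}$ splits there into at least two pieces. So at least $\frac34N_j$ of the clusters inside $S$ are present at both $t_j$ and $t_{j+1}$. Their total score is at least
\[
\tfrac34N_j(\delta t_j)^d\vol(v)\ \ge\ \tfrac34\delta^dN_0t_0^d\vol(v)\ \ge\ c_d\vol(b).
\]
\qed
\end{proof}

\begin{theorem}\label{thm:rays}
For every noiseless hierarchy with a product prior on $d$ hyperparameters, \textsc{RayFlattening} returns a flattening $\cP$ with
\[
\opt\ \le\ 4d(5d)^d\,\lceil\log n\rceil^{d-1}\,\ell(\cP).
\]
\end{theorem}
\begin{proof}
Let $\alg\le\ell(\cP)$ be the total score of the output, and let $\cP^*$ be an optimal flattening. Lemma~\ref{lem:plateau} with $S=X$ and $b=\one$ gives $\alg\ge c_d$.

For $h\in\{1,\dots,K\}^d$, the cell $D_h=\prod_l(2^{-h_l},2^{1-h_l}]$ has lower corner $2^{-h}$ and measure $\vol(2^{-h})$. The part of $(0,1]^d$ outside these cells has measure at most $d/n$. Since $|\cP^*|\le n$, it contributes at most $d\le d\cdot\alg/c_d$ to $\ell(\cP^*)$.

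Let the tube $Z_e$ be the union of the cells $D_h$ with $h-(\min_lh_l)\one=e$. The lower corners of these cells lie on the ray through $2^{-e}$, which the algorithm examines. Their measures form a geometric progression of ratio $2^{-d}$.

Fix $e$. For each $S\in\cP^*$ that appears somewhere in $Z_e$, let $b_S$ be the lower corner of the largest cell of $Z_e$ in which it appears. Then
\[
\mu\{a\in Z_e\mid S\in F(a)\}\le2\vol(b_S),
\]
and $S$ is a union of clusters of $F(b_S)$. Apply Lemma~\ref{lem:plateau} inside each such $S$. The sets $S$ are disjoint, so the resulting clusters form a single flattening on the ray, and $c_d\sum_S\vol(b_S)\le\alg$. Hence $Z_e$ contributes at most $2\alg/c_d$ to $\ell(\cP^*)$. Summing over the tubes gives
\[
\opt\le(2dK^{d-1}+d)\,\alg/c_d\le4d(5d)^dK^{d-1}\alg .
\]
\qed
\end{proof}

The rays depend only on $n$ and the prior. In the worst case, fitting a curved slice to the data and using the true lifetimes gains only a constant factor.

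\begin{proposition}\label{prop:slices}
For each $d\ge2$ there are arbitrarily large noiseless hierarchies on $(0,1]^d$ in which $\opt=\Omega(\log^{d-1}n)$, while every flattening drawn from a single slice has value $O(1)$.
\end{proposition}
\begin{proof}
For $h\in\mathbb N^d$, where $0\in\mathbb N$, call $\prod_l(4^{-h_l-1},4^{-h_l}]$ cell $h$. Fix $L\ge1$ and let $E=\{e\in\mathbb N^d\mid |e|=L\}$. For each $e\in E$ take $4^L$ disjoint copies of $(\{0,1\}^L)^d$, called gadgets of type $e$, and let $X$ be the union of all gadgets. Then $\log n=\Theta(L)$.

On cell $h$, a gadget of type $e\le h$ has depth $g$, where $g_l=\min(h_l-e_l,L)$. We split it into $2^{|g|}$ clusters according to the first $g_l$ bits of the $l$th word, for all $l$. The gadgets of all types $e\not\le h$ together form one remainder cluster. This is a noiseless hierarchy. Each gadget of type $e$ is a cluster on cell $e$, so $\opt\ge(3/4)^d|E|=\Omega(L^{d-1})$.

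Now fix a slice, and note that the cells it meets are totally ordered. The remainder clusters have total lifetime at most $1$. A cluster of type $e$ and depth $g$ appears only on cells $h\ge e+g$, so its lifetime is at most $4^{-L-|g|}$. All clusters of that type and depth therefore have total lifetime at most $2^{-|g|}$. The depths of type $e$ along the slice are totally ordered, so they have distinct sums. If $m_e$ is the least of these sums, type $e$ contributes at most $2^{1-m_e}$.

We claim that at most $(m+1)^{d-1}$ types have $m_e\le m$. For $m\ge L$ this bounds $|E|$. For $m<L$, each such type lies below a cell $h$ of the slice with $|h|\le L+m$, and hence below the largest such index $h^*$. The vectors $h^*-e$ are nonnegative and have a common sum of at most $m$, which proves the claim. So the clusters of the slice have total lifetime at most $1+\sum_{m\ge0}(m+1)^{d-1}2^{1-m}=O(1)$.
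\qed
\end{proof}

\subsection{Hardness of Flattening with a Uniform Prior}

Next we show that abandoning slices does not improve the exponent. Let $\alpha(G)$ be the size of a largest independent set in a graph $G$. We use the following encoding of graphs as hierarchies.

\begin{definition}\label{def:stars}
Let $H$ be a graph with a proper coloring by $\{1,\dots,w\}$, and let $q_1,\dots,q_w\in O$. Put $X=V(H)\sqcup E(H)$. The \textbf{star} $C_v\subseteq X$ consists of the vertex $v$ and its edges. The partition $\cP_i$ consists of the stars of color $i$ and a remainder cluster containing all other points. The hierarchy $F_H$ sends $a$ to the common refinement of the $\cP_i$ with $a\le q_i$, or to $\{X\}$ if there are none.
\end{definition}

Increasing $a$ removes partitions from the refinement, so $F_H$ is a noiseless hierarchy. Stars are pairwise disjoint exactly when their centers are independent. To obtain colored graphs we use the standard product $G\times K_w$. Its vertices are the pairs $(v,i)$ with $1\le i\le w$, colored by $i$, and $(u,i)$ is adjacent to $(v,j)$ if $uv\in E(G)$ and $i\ne j$.

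\begin{lemma}\label{lem:product}
We have $\alpha(G\times K_w)\ge w\alpha(G)$. From an independent set $J$ of $G\times K_w$ we can compute an independent set of $G$ of size at least $(|J|-|V(G)|)/w$.
\end{lemma}
\begin{proof}
If $I$ is independent, so is $I\times\{1,\dots,w\}$. Conversely, let $I$ consist of the vertices that occur in $J$ with at least two colors. Any two of them occur with different colors, so they are not adjacent. Finally, $|J|\le w|I|+|V(G)|$.
\qed
\end{proof}

We also need hard graphs of small degree. H{\aa}stad and Khot \cite{hastadkhot} show that, for every integer $\kappa\ge1$, satisfiability has a polynomial-time verifier with the following properties. It uses logarithmically many random bits and reads $4\kappa+\kappa^2$ bits of a proof nonadaptively. It always accepts a correct proof, and it accepts any proof of an unsatisfiable formula with probability at most $2^{1-\kappa^2}$.

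We combine this with standard facts about expanders \cite{arorabarak,vadhan}. On any $M$ vertices and for any $\lambda\le1/2$, one can construct in time polynomial in $M/\lambda$ a regular multigraph of degree $\lambda^{-O(1)}$ whose nontrivial normalized eigenvalues are at most $\lambda$ in absolute value. In such a $\lambda$-expander, a random walk with $t$ vertices stays in a given set of density $\beta$ with probability at most $(\beta+\lambda)^t$. Moreover, if no edge joins two sets, then one of them has at most $\lambda M$ vertices.

The next lemma applies the graph construction of Feige et al.\ \cite{fglss} and the sparsification idea of Trevisan \cite{trevisan}.

\begin{lemma}\label{lem:gap}
Fix $\kappa\ge2$. Given a formula of size $N$ and an integer $1\le t\le\log N$, put $f=2^{(4\kappa+2)t}$ and $w=2^{(\kappa^2-2)t}$. In polynomial time we can construct an integer $R\ge1$ and a graph $G$ with at most $fR$ vertices and maximum degree $2^{O(t)}$, such that $\alpha(G)\ge R$ if the formula is satisfiable and $\alpha(G)\le2R/w$ otherwise.
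\end{lemma}
\begin{proof}
Run the verifier $t$ times, taking its random strings from a walk on a $2^{1-\kappa^2}$-expander. The new verifier has $R=N^{O(1)}$ equally likely random choices and reads at most $q=(4\kappa+\kappa^2)t$ bits. It accepts proofs of unsatisfiable formulas with probability at most $1/w$.

Let $V$ be the set of pairs consisting of a random choice and an accepted assignment to the bits that it reads. A uniformly random proof is accepted with probability at least $2^{-q}|V|/R$. So if $|V|>2^qR/w=fR$, the formula is satisfiable and we output $R$ isolated vertices.

Otherwise, for each proof position $p$, let $V_p\subseteq V$ consist of the pairs that read $p$. Place a $\lambda$-expander on $V_p$, with $\lambda=1/(qfw)$, and keep the edges whose ends assign different bits to $p$. The union of these edges is a graph $G$ on $V$ of degree at most $q\lambda^{-O(1)}=2^{O(t)}$.

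The $R$ pairs that agree with a correct proof are independent. Now let the formula be unsatisfiable and let $I$ be independent. For each $p$, no expander edge joins the members of $I\cap V_p$ that assign $0$ to those that assign $1$. Deleting the smaller side for every $p$ removes at most $\lambda\sum_p|V_p|\le\lambda qfR=R/w$ vertices. The remaining pairs agree with a single proof, so there are at most $R/w$ of them.
\qed
\end{proof}

\begin{theorem}\label{thm:hard}
For every $d\ge2$ and $0<\epsilon<1$, it is NP-hard to approximate $\opt$ within a factor $(\log n)^{d-1-\epsilon}$ for noiseless hierarchies on $(0,1]^d$ with the uniform prior.
\end{theorem}
\begin{proof}
Choose $0<\gamma<1$ with $(d-1)(1-\gamma)^2>d-1-\epsilon$, and then $\kappa$ with $4\kappa+2\le\gamma(\kappa^2-2)$. In the notation of Lemma~\ref{lem:gap} this gives $f\le w^\gamma$. For a formula of large size $N$, let $t$ be the largest multiple of $d-1$ for which the integer $L=w^{1/(d-1)}$ is at most $(\log N)^{1-\gamma}$. Then $L=\Theta((\log N)^{1-\gamma})$ and $t=O(\log\log N)$. Let $G$ and $R$ be given by the lemma, let $\Delta$ be the maximum degree of $G$, and set
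\[
T=w^3f(1+w\Delta)=2^{O(t)},\qquad A=T^{-(d-1)L}.
\]
Since $\log(1/A)=O(Lt)=o(\log N)$, we can replace $G$ by $1/A$ disjoint copies and $R$ by $R/A$ in polynomial time. The conclusions of the lemma still hold, and now $RA\ge1$.

Consider the $w$ vectors $e\in\mathbb N^d$ with $e_1,\dots,e_{d-1}<L$ and $|e|=(d-1)L$. Let $q_1,\dots,q_w$ be the corresponding points $T^{-e}$, and let $Q_i=\{a\mid a\le q_i\}$. Each box $Q_i$ has measure $A$. Two boxes meet in measure at most $A/T$, because the coordinatewise maximum of two distinct such vectors has a larger sum. So the set $\Omega$ of points in at least two boxes has measure at most $w^2A/T$.

Our instance is $F_H$ for $H=G\times K_w$. It is constant on the cells of a grid with $O(L)$ breakpoints on each axis, and
\[
n\le wfR(1+w\Delta)=TR/w^2=N^{O(1)}.
\]

Suppose the formula is satisfiable. A star of color $i$ is a cluster throughout $Q_i\setminus\Omega$, which has measure at least $A(1-w/T)\ge A/2$. By Lemma~\ref{lem:product}, $\opt\ge wRA/2$.

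Suppose it is unsatisfiable. Lemma~\ref{lem:product} gives $\alpha(H)\le(f+2)R$. The region $\Omega$ contributes at most $nw^2A/T\le RA$ to the value of any flattening. Outside $\Omega$, the partition $F_H(a)$ is $\cP_i$ if $a\in Q_i$, and $\{X\}$ if $a$ is in no box. There the remainder clusters and $X$ contribute at most $1\le RA$ in total, and each selected star contributes at most $A$. Hence
\[
\opt\le A\,\alpha(H)+2RA\le(f+4)RA\le2fRA .
\]
The two cases differ by a factor of at least $w/(4f)\ge L^{(d-1)(1-\gamma)}/4$. Since $\log n=O(\log N)$, this exceeds $(\log n)^{d-1-\epsilon}$ for large $N$.
\qed
\end{proof}

\subsection{Flattening with Arbitrary Priors and Noise}

Theorem~\ref{thm:rays} needs a product prior and a noiseless hierarchy. A prior learned from labels, as in \cite{shiebler}, need not be a product, and density-based methods usually discard noise. In this generality the problem is governed by the \textbf{width} of $O$, the largest size of an antichain.

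We use a theorem of Edmonds: the incidence matrix of a union of two laminar families is totally unimodular \cite[Chapter 41]{schrijver}. The averaging step below is the one that Hochbaum \cite{hochbaum} used for colored graphs.

\begin{theorem}\label{thm:width}
Let $O$ be finite of width $w$, and give the clusters of an $O$-hierarchy any nonnegative rational scores. In polynomial time we can find a flattening whose score is optimal if $w\le2$, and within a factor $w/2$ of optimal if $w\ge3$.
\end{theorem}
\begin{proof}
The case $w=1$ is the tree traversal. Otherwise partition $O$ into $w$ slices, using Dilworth's theorem and bipartite matching. For each pair of slices, take one variable $y_S$ for each of their clusters, and maximize the total score subject to $y\ge0$ and $\sum_{S\ni x}y_S\le1$ for all $x\in X$. By total unimodularity, an optimal vertex of this linear program is integral, so it is the best flattening drawn from the pair. Return the best of these flattenings.

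Assign each cluster of an optimal flattening to one slice on which it appears. The two slices that receive the most score receive at least a fraction $2/w$ of the total.
\qed
\end{proof}

For example, the best selection from two HDBSCAN trees can be found exactly, under HDBSCAN's own scores. To show that the factor $w/2$ is the right one for robust single linkage, we realize colored graphs by point clouds.

\begin{lemma}\label{lem:rsl}
Given a graph $H$ properly colored by $\{1,\dots,w\}$, with $w\ge2$, we can construct in polynomial time a Euclidean metric on $O((|V(H)|+w)^2)$ points and a $w\times w$ grid of pairs $(k,r)$ on which robust single linkage has the following properties.
\begin{itemize}
\item Every cluster appears at exactly one grid point.
\item There is a cluster $C_v$ for each $v\in V(H)$, and two of these meet exactly when their vertices are adjacent.
\item Any two of the other clusters meet.
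\end{itemize}
\end{lemma}
\begin{proof}
Form $H^+$ by adding vertices $z_1,\dots,z_w$, where $z_i$ has color $i$ and is adjacent to all old and new vertices of other colors. Let $N=|V(H^+)|$, $k_i=N+i$ and $X_0=V(H^+)\sqcup E(H^+)$. The colors of an edge are those of its two ends. Split $X_0$ into as few groups of at most $N-1$ points as possible, and add $2N$ padding points for each group. The total number of points is $n=O(N^2)$. Put $r_i=1-(w+1-i)/(4nw)$.

Place each vertex of color $i$ at distance $r_i$ from its edges. Then, for each $x\in X_0$ and each of its colors $i$ in increasing order, place further padding points of its group at distance $r_i$ from $x$ until the $r_i$-ball of $x$ has exactly $k_i$ points. This is possible because $N<k_1<\dots<k_w\le2N$. All other distances between distinct points are $1$.

Write $d_X$ for these distances. The matrix with entries $1-d_X(x,y)^2$ has unit diagonal and off-diagonal entries in $[0,1/(2n)]$, so it is positive definite. It is the Gram matrix of vectors at mutual distances $\sqrt2\,d_X(x,y)$. Hence $d_X$ is a Euclidean metric.

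Consider the grid point $(k_j,r_l)$. A padding point has at most $N$ points in its ball, so it is noise. The ball of $x\in X_0$ has $k_i$ points, where $i$ is the largest color of $x$ with $i\le l$, or just one point if there is no such color. So $x$ is core exactly when it has a color in $[j,l]$. The clusters are therefore the unions of the stars of $H^+$ over the components of the subgraph with colors in $[j,l]$.

For $j>l$ there are no clusters. For $j=l$ they are the stars of color $j$. For $j<l$ the vertices $z_j$ and $z_l$ connect the subgraph, so there is one cluster. In each case the vertices in a cluster determine $j$ and $l$. Every cluster other than the stars $C_v$ with $v\in V(H)$ contains the star of some $z_i$, and these stars meet pairwise.
\qed
\end{proof}

\begin{theorem}\label{thm:widthhard}
\emph{(a)} Fix $w\ge3$ and $1\le\rho<w/2$. Suppose that flattening has a polynomial-time $\rho$-approximation in either of these settings:
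\begin{itemize}
\item noiseless hierarchies with arbitrary priors on some fixed finite $O$ of width $w$;
\item robust single linkage of Euclidean data, with the uniform prior on a given $w\times w$ grid.
\end{itemize}
Then vertex cover has a polynomial-time approximation with a constant factor less than $2$.

\emph{(b)} In the second setting, with $w$ part of the input, it is NP-hard to approximate $\opt$ within $n^{1/2-\epsilon}$ for every $0<\epsilon<1/2$.
\end{theorem}
\begin{proof}
(a) We first show that, given a properly $w$-colored graph $H$, we can find an independent set of size at least $\alpha(H)/\rho-w$. In the first setting use $F_H$, with $q_1,\dots,q_w$ an antichain and $\mu$ uniform on it. Then $F_H(q_i)=\cP_i$, so $w\cdot\opt\ge\alpha(H)$, and a flattening $\cP$ contains at least $w\ell(\cP)-w$ stars. In the second setting use Lemma~\ref{lem:rsl}. Then $w^2\opt\ge\alpha(H)$, and $\cP$ contains at least $w^2\ell(\cP)-1$ of the clusters $C_v$.

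By the theorem of Nemhauser and Trotter \cite{nemhauser}, it suffices to approximate vertex cover on graphs $G$ in which every cover contains at least half of the $N$ vertices. Choose $\theta>0$ with $w(\frac12-\theta)/\rho\ge1+2\theta$. We may assume $N\ge w/\theta$. Apply the previous paragraph to $G\times K_w$, extract an independent set $I$ of $G$ by Lemma~\ref{lem:product}, and return its complement.

If $\alpha(G)<(\frac12-\theta)N$, every cover is within a factor $2/(1+2\theta)$ of the minimum. Otherwise $|I|\ge(2\theta N-w)/w\ge\theta N/w$, and our cover is within a factor $2(1-\theta/w)$.

(b) Give each vertex of an $N$-vertex graph $H$ its own color, and apply Lemma~\ref{lem:rsl}. Then $n=O(N^2)$ and $\alpha(H)\le N^2\opt\le\alpha(H)+1$. The factor $n^{1/2-\epsilon}$ would approximate $\alpha(H)$ within $O(N^{1-2\epsilon})$. By Zuckerman's theorem \cite{zuckerman}, approximating $\alpha(H)$ within $N^{1-\epsilon}$ is NP-hard.
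\qed
\end{proof}

Every constant factor below $2$ for vertex cover is NP-hard under the Unique Games Conjecture \cite{khotregev}, and a recent preprint \cite{openai} removes the conjecture. Granting either, the approximation threshold over each finite partial order of width $w$ is exactly $\max(1,w/2)$. The exponent in part (b) matches the $O(\sqrt n)$ algorithm of \cite{halldorsson}.

\subsection{Flattening by Excess of Mass}

The lifetime ignores the size of a cluster, and it treats a cluster that loses one point as a new cluster. HDBSCAN instead integrates the size of a cluster as it shrinks \cite{hdbscan}. We now show that a score of this kind escapes Theorem~\ref{thm:widthhard}(b).

\begin{definition}
For $B\subseteq X$, let $g_B(a)$ be the size of the largest cluster of $F(a)$ contained in $B$, or $0$ if there is none. The \textbf{excess of mass} of $B$ is $\eom(B)=\int g_B\,d\mu$. We write $\opt_{\eom}$ for the largest total excess of mass of a family of disjoint subsets of $X$.
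\end{definition}

HDBSCAN stops integrating when a cluster splits, whereas we continue with the largest piece. The sets that attain $\opt_{\eom}$ need not be clusters.

Let $O$ be a product of $d$ chains, each with at most $m$ elements, where $m\ge2$, and let $\mu$ be uniform. Starting from the quantile coordinates $a$, substitute $a_l=1-e^{-u_l}$. Then $F$ is monotone in $u\in[0,\infty)^d$, the prior has density $e^{-|u|}$, and $F$ does not depend on $u_l$ once $u_l>\ln m$. Put $M=1+\ln m$. A \textbf{random diagonal} is the part of the line $(y,0)+\mathbb R\one$ that lies in $[0,\infty)^d$, with $y$ uniform in $[-M,M]^{d-1}$.

\begin{theorem}\label{thm:mass}
For every such $O$-hierarchy, with or without noise, the best flattening drawn from a random diagonal has expected total excess of mass
\[
\Omega\!\left(\opt_{\eom}\big/(\log m\,\log n)^{d-1}\right).
\]
\end{theorem}
\begin{proof}
Let $\cP^*$ attain $\opt_{\eom}$. Write the diagonal as $\{z+s\one\mid s\ge0\}$, abbreviate $F(s)=F(z+s\one)$ and likewise $g_B(s)$, and let $\nu$ be the measure on $[0,\infty)$ with density $e^{-|z|-ds}$. Put $V=\sum_{B\in\cP^*}\int g_B\,d\nu$.

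Since $F$ is constant in $u_l$ beyond $\ln m$, restricting the integrals that define $\opt_{\eom}$ to $u_l\le M$ loses at most a factor $2$ for each $l$. The diagonals cover $[0,M]^d$, so Fubini's theorem gives
\[
\mathbb E[V]\ge2^{-d}(2M)^{1-d}\,\opt_{\eom}.
\]
Fix a diagonal and put $\delta=1/(2d\log n)$. It suffices to find a flattening on it with excess of mass $\Omega(\delta^{d-1}V)$.

For a cluster $B$ of the diagonal, let $s_B=\sup\{s\mid B\in F(s)\}$, which may be infinite. Then $g_B(s)=0$ for $s>s_B$. Define the early mass of $B$ by
\[
V^\circ(B)=\int_{s<s_B-\delta}g_B\,d\nu .
\]
If $s<s_B-\delta$ and $\xi\in[0,\delta]^{d-1}$, the point $u=z+s\one+(\xi,0)$ lies between $z+s\one$ and a point at which $B$ is a cluster. A cluster of $F(s)$ inside $B$ thus grows to a cluster of $F(u)$ inside $B$, so $g_B(u)\ge g_B(s)$. Integrating over $s$ and $\xi$ gives $\eom(B)\ge e^{-1/2}\delta^{d-1}V^\circ(B)$. It remains to find a flattening on the diagonal with total early mass at least $V/32$.

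Replace each member of $\cP^*$ by the maximal clusters of the diagonal that it contains. This gives a flattening $\cP$ with $\sum_{B\in\cP}\int g_B\,d\nu\ge V$. If its early mass is at least $V/2$, we are done. Otherwise put $\Lambda=\sum_x\nu\{s\mid x\text{ is not noise at }s\}$. The points of $B$ are never noise after $s_B$, so summing over $B\in\cP$ with $s_B<\infty$ gives
\begin{equation}\label{eq:late}
\frac V2\le\sum_B|B|\,\nu[s_B-\delta,s_B]\le(e^{d\delta}-1)\sum_B|B|\,\nu[s_B,\infty)\le2d\delta\Lambda=\frac{\Lambda}{\log n}.
\end{equation}

Let $b_x$ be the time at which $x$ stops being noise, and let $n_x(s)$ be the size of its cluster at $s>b_x$. Call such a pair $(x,s)$ calm if $n_x(s+\delta)\le2n_x(s)$. The function $\log n_x$ is nondecreasing with values in $[0,\log n]$, so
\[
\int_{b_x}^\infty\bigl(\log n_x(s+\delta)-\log n_x(s)\bigr)\,ds\le\delta\log n=\frac1{2d}.
\]
The times at which $x$ is not calm therefore have length at most $1/(2d)$. On $[b_x,\infty)$ the density of $\nu$ is at most $d\cdot\nu[b_x,\infty)$. So the calm pairs have total measure at least $\Lambda/2$, counting points and measuring times by $\nu$. For some $j$, the calm pairs with $2^j\le n_x(s)<2^{j+1}$ have measure at least $\Lambda/(4\log n)$.

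Let $\cP'$ consist of the maximal members among the clusters of the diagonal with fewer than $2^{j+2}$ points. For each of these calm pairs $(x,s)$, the cluster of $x$ at $s+\delta$ lies in some $B\in\cP'$. Then $s\le s_B-\delta$ and $g_B(s)\ge2^j>|B|/4$. At each time at most $|B|$ points use a given $B$. Hence the early mass of $\cP'$ is at least $\Lambda/(16\log n)$, which is at least $V/32$ by (\ref{eq:late}).
\qed
\end{proof}

The best flattening on a diagonal is found by one tree traversal. For robust single linkage on a grid of polynomial size, this is an $O(\log^2n)$-approximation in expectation.

\section{Discussion and Next Steps}

Our results connect the approaches of Shiebler \cite{shiebler} and of Rolle and Scoccola \cite{rolle}. The full integer program can be better than every slice by an unbounded factor. In the worst case, however, an efficient algorithm can recover very little of this advantage. For noiseless hierarchies with a product prior it cannot change the exponent of the logarithm, and for arbitrary priors on an order of fixed width it cannot improve on combining two slices.

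Several questions remain. Theorems~\ref{thm:rays} and~\ref{thm:hard} determine the exponent $d-1$, but leave room for savings of lower order, such as a power of $\log\log n$. We have not optimized the constant in Theorem~\ref{thm:rays} or tested the algorithms on data. We also have no hardness result matching Theorem~\ref{thm:mass}, so the excess of mass may admit a better approximation. Finally, the point clouds in Lemma~\ref{lem:rsl} have high dimension, and it would be useful to know whether robust single linkage is easier to flatten in the plane.

\end{document}
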